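# Underdetermined Polytopic Matrix Factorization: Identifiability from an Inflated Ellipsoid and Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic Matrix Factorization (PMF) models data as linear images of latent vectors in a polytope. Its identifiability theory requires at least as many sensors $M$ as sources $r$. We remove this requirement, assuming only that the mixing matrix is in general position. The inscribed ellipsoid in the sufficient scattering condition must then be inflated, and we determine by how much. For antisparse sources, inflation by $\sqrt{12(r-M+1)}$ suffices, while inflation by less than $\sqrt{r-M+1}$ fails for every mixing matrix in general position. For sparse and sparse nonnegative sources, the critical purity level lies between $\sqrt{1/M}$ and $\sqrt{2/M}$, however many sources there are. At purity $(1+o(1))\sqrt{2/M}$, we give an exact randomized polynomial-time algorithm that is not told $r$. The identifiability results follow from a uniqueness theorem for arbitrary polytopes.

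## I. Introduction

Structured matrix factorization explains a data matrix as $Y=HS$, where $H$ is an unknown mixing matrix and the columns of $S$ are latent vectors in a known domain. In the PMF framework of Tatli and Erdogan [1], that domain is a polytope. The cube gives bounded component analysis, the $\ell_1$ ball gives sparse component analysis, and the simplex gives normalized nonnegative matrix factorization.

The main guarantee of [1] is geometric. If the convex hull of the latent vectors contains the maximum volume inscribed ellipsoid (MVIE) of the polytope, subject to a tightness condition, then determinant maximization (Det-Max) identifies the factors up to the symmetries of the polytope. Like its predecessors for the orthant and the simplex [2], [3], this condition needs neither independence nor samples at the vertices.

These results require $H$ to have full column rank. Their proofs start by writing a competing right factor as $AS$ with $A$ square. This is no longer possible when there are more sources than sensors, and underdetermined models are the first open direction listed in [1]. We therefore ask: *can scattering of the latent vectors make up for missing sensors?*

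Existing underdetermined results use other assumptions. Some require the latent vectors to reach the vertices of their domain [5], [6]. Others require every latent vector to be sparse [7], [8]. Sun and Huang [9] treat overcomplete dictionaries through $\ell_1$ and volume minimization, in a model without a polytopic domain.

The closest work is that of Abdolali and Gillis [10], who identify rank-deficient simplex-structured factorizations through their facets. They assume that true facets carry more samples than all other facets of the data hull, and they use enumeration or integer programming. The polynomial-time algorithm of Ge and Zou [11] also works with faces, but assumes full rank and a general position property of the samples. Our condition concerns the latent vectors alone and survives the addition of arbitrary further samples from the polytope.

The contributions are as follows.

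- We determine the scattering needed for the four special polytopes of [1], up to the constants in Table I, for all $r\ge M\ge2$.
- We prove a uniqueness theorem for arbitrary polytopes, in which the competing models may use different polytopes and different numbers of sources. The recovered polytope is stable under noise.
- We give a polynomial-time algorithm for the two sparse cases, with no incoherence or separability assumption.
- We show that volume minimization can fail at every purity level below one.

**Table I. Scattering thresholds**

| Polytope | Parameter | Sufficient | Insufficient |
|---|---|---|---|
| $\mathcal B_\infty$, $\mathcal B_{\infty,+}$ | MVIE inflation $\rho$ | $\rho^2\ge12(r-M+1)$ | $\rho^2<r-M+1$ |
| $\mathcal B_1$, $\mathcal B_{1,+}$ | purity $\gamma$ | $\gamma^2>2/M$ | $\gamma^2<1/M$ |

The proof first forces any two scattered models of the same data to share one facet hyperplane. For symmetric polytopes, we do this by applying the Borsuk–Ulam theorem to the set of pairs of latent vectors that produce the same observation. Each facet is then a determined PMF problem, and agreement spreads from facet to facet.

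Several ingredients are classical. The Borsuk–Ulam step is the argument of Krein, Krasnoselskii and Milman [12]. Selecting John contact points by restricted invertibility follows Vershynin [13]. Reading facets from the contact points of an MVIE is due to Lin *et al.* [4], and passing to an adjacent facet is gift wrapping [14].

Section II gives the model, the criterion and the scattering condition. Sections III and IV treat special and general polytopes. Section V presents the algorithm, Section VI gives sample sizes for random latent vectors, and Section VII concludes. Appendix A states the published tools we use.

**Table II. Notation**

| Notation | Meaning |
|---|---|
| $\mathcal B_p$, $\mathcal B_{p,+}$ | the unit $\ell_p$ ball and its nonnegative part |
| $\mathcal E_{\mathcal F}$ | the MVIE of a polytope $\mathcal F$ within its affine hull |
| $\mathcal E_{\mathcal F}(\rho)$ | $\mathcal E_{\mathcal F}$ dilated by $\rho$ about its center |
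| $j$-face | a face of dimension $j$ |
| facet, ridge | a face of codimension one, two |
| $\Pi$, $D$ | a permutation matrix, a diagonal sign matrix |

## II. Underdetermined Polytopic Matrix Factorization Problem

### A. The Data Model

Let $\mathcal P\subset\mathbb R^r$ be a full-dimensional polytope and let $2\le M\le r$. We observe
$$
Y=H_gS_g,\qquad H_g\in\mathbb R^{M\times r},\quad S_g\in\mathbb R^{r\times N},\quad \operatorname{conv}(S_g)\subseteq\mathcal P .
$$

**Definition 1.** A matrix $H\in\mathbb R^{M\times r}$ is in *general position* if it is injective on every $M$-face of $\mathcal P$.

Almost every matrix has this property, and we assume it of $H_g$ throughout. For the cube, it says that any $M$ columns are linearly independent.

Let $H$ be in general position and put $\mathcal Q=H(\mathcal P)$. The preimage in $\mathcal P$ of a facet of $\mathcal Q$ is a face of $\mathcal P$. It contains no $M$-face, since the image of such a face has dimension $M$. This gives:

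**(F)** The preimage of each proper face of $\mathcal Q$ is a face of $\mathcal P$, on which $H$ is injective.

In particular, once $H_g$ is known, observations on the boundary of $H_g(\mathcal P)$ determine their latent vectors. Interior observations have an $(r-M)$-dimensional set of preimages. The object to be identified is therefore $H_g$.

### B. The Criterion for Identification

Given a reference set $\mathcal R\subseteq\mathcal P$, we use the following criterion:
$$
\text{find } H \text{ in general position such that}\quad H(\mathcal R)\subseteq\operatorname{conv}(Y)\subseteq H(\mathcal P). \tag{1}
$$
Every factorization $Y=HS$ with $H$ in general position and $\mathcal R\subseteq\operatorname{conv}(S)\subseteq\mathcal P$ gives a solution. Uniqueness for (1) thus implies identifiability of the generative model.

If $r=M$ and $\mathcal R\supseteq\mathcal E_{\mathcal P}$, every solution $H$ of (1) is a Det-Max optimum. Indeed, any $H'$ with $\operatorname{conv}(Y)\subseteq H'(\mathcal P)$ satisfies $H(\mathcal E_{\mathcal P})\subseteq H'(\mathcal P)$, so $|\det H|\le|\det H'|$.

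### C. Proposed Identifiability Condition

Call $\lambda>1$ *admissible* if, for every $(M-1)$-face $\mathcal F$ of $\mathcal P$, each facet of $\mathcal F$ meets the relative interior of $\mathcal E_{\mathcal F}(\lambda)$.

Every polytope has admissible values. For the four special polytopes and their Cartesian products, every $\lambda>1$ is admissible, because by John's theorem the MVIE of each face touches all facets of that face.

**Definition 2.** For admissible $\lambda$, put
$$
\mathcal R(\rho,\lambda)=\bigl(\mathcal P\cap\mathcal E_{\mathcal P}(\rho)\bigr)\ \cup \bigcup_{\dim\mathcal F=M-1}\bigl(\mathcal F\cap\mathcal E_{\mathcal F}(\lambda)\bigr), \tag{2}
$$
where $\mathcal F$ ranges over faces of $\mathcal P$. A factor $S$ is *$(\rho,\lambda)$-scattered* if $\mathcal R(\rho,\lambda)\subseteq\operatorname{conv}(S)\subseteq\mathcal P$.

In the cases of Section III, the second part of (2) lies inside the first, leaving one inflated ellipsoid. Inflation cannot be avoided.

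**Proposition 1.** *Suppose that $\mathcal E_{\mathcal P}(\rho)$ meets no $(M-1)$-face of $\mathcal P$. For every $H$ in general position and every $H'$ sufficiently close to $H$, there are $S,S'$ with $HS=H'S'$ whose convex hulls both lie between $\mathcal P\cap\mathcal E_{\mathcal P}(\rho)$ and $\mathcal P$.*

*Proof.* Choose a polytope $\mathcal T\supseteq\mathcal E_{\mathcal P}(\rho)$ that still meets no $(M-1)$-face of $\mathcal P$, and let $S_0$ list the vertices of $\mathcal P\cap\mathcal T$. By (F), the columns of $HS_0$ are interior to $H(\mathcal P)$.

For $H'$ close to $H$, we can therefore write $H'S_0=HS_1$ and $HS_0=H'S_2$, with the columns of $S_1,S_2$ in $\mathcal P$. Take $S=[S_0\ S_1]$ and $S'=[S_2\ S_0]$. ∎

## III. Special PMF Cases

The two theorems of this section use Theorem 3, which is proved independently in Section IV.

### A. Antisparse and Antisparse Nonnegative PMF

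The MVIE of $\mathcal B_\infty$ is $\mathcal B_2$, and each $j$-face is at distance $\sqrt{r-j}$ from the origin. Proposition 1 rules out identifiability when $\rho^2<r-M+1$. The same holds for the affine copy $\mathcal B_{\infty,+}$.

**Theorem 1.** *Let $\mathcal P$ be $\mathcal B_\infty$ or $\mathcal B_{\infty,+}$. Suppose that $\operatorname{conv}(S_g)$ contains $\mathcal R=\mathcal P\cap\mathcal E_{\mathcal P}(\rho)$, where*
$$
\rho^2\ge12(r-M+1)\qquad\text{or}\qquad \rho^2>r-\lfloor (M-1)/2\rfloor. \tag{3}
$$
*Then every solution of (1) has the form $H=H_g\Pi^TD$. For $\mathcal B_{\infty,+}$, moreover, $D=I$ unless a nonempty set of columns of $H_g$ sums to zero.*

For $M\ge3$, the second alternative permits $\rho^2<r$. Three sensors can therefore identify the mixing matrix of any number of sources, with no sample at a vertex.

*Proof.* **The first step:** *We show that $H(\mathcal P)=H_g(\mathcal P)$.*

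For an $(M-1)$-face $\mathcal F$ of $\mathcal B_\infty$, the points of $\mathcal E_{\mathcal F}(\lambda)$ have squared norm at most $r-M+1+\lambda^2$. Either alternative in (3) gives $\rho^2>r-M+2$. Hence $\mathcal R=\mathcal R(\rho,\lambda)$ for $\lambda$ close to $1$, and the same follows for $\mathcal B_{\infty,+}$ by affine invariance. The two alternatives are hypotheses (a) and (b) of Theorem 3.

**The second step:** *We recover the columns.*

The support function of $H(\mathcal B_\infty)$ is $u\mapsto\sum_i|\langle h_i,u\rangle|$. In general position, the columns $h_i$ are nonzero and pairwise nonparallel. The gradient jumps exactly across the hyperplanes $h_i^\perp$, by $\pm2h_i$. This determines the columns up to order and sign.

Finally, $H(\mathcal B_{\infty,+})=\frac12H(\mathcal B_\infty)+\frac12H\mathbf 1$ also determines $H\mathbf 1$. In that case the columns whose signs change must sum to zero. ∎

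### B. Sparse and Sparse Nonnegative PMF

Following [3], define the *purity* of $x\in\mathcal B_{1,+}$ as the Euclidean norm of its barycentric coordinate vector $(1-\mathbf 1^Tx,\,x)$. For $x\in\mathcal B_1$, define it as $\|x\|_2$. In both cases, the set $\mathcal R_\gamma$ of points with purity at most $\gamma$ is the intersection of $\mathcal P$ with a dilated MVIE.

Every proper face is a simplex. On a face with $j$ vertices, the least squared purity is $1/j$. Proposition 1 therefore rules out identifiability when $\gamma^2<1/M$.

**Theorem 2.** *Let $\mathcal P$ be $\mathcal B_1$ or $\mathcal B_{1,+}$. Suppose that $\operatorname{conv}(S_g)$ contains $\mathcal R=\mathcal R_\gamma$, where $\gamma^2>2/M$. Then every solution of (1) satisfies $H(\mathcal P)=H_g(\mathcal P)$. If all columns of $H_g$ are vertices of $H_g(\mathcal P)$, then $H=H_g\Pi^TD$, with $D=I$ for $\mathcal B_{1,+}$.*

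The last hypothesis is needed: by (F), any other column is interior to $H_g(\mathcal P)$ and can be moved without changing that polytope.

*Proof.* For an $(M-1)$-face $\mathcal F$, the squared purity on $\mathcal F\cap\mathcal E_{\mathcal F}(\lambda)$ is at most
$$
\frac1M+\frac{\lambda^2}{M(M-1)}.
$$
As $\lambda\downarrow1$, this tends to $1/(M-1)\le2/M<\gamma^2$. Thus $\mathcal R_\gamma$ has the form (2).

A face of dimension $\lfloor(M-1)/2\rfloor$ has at least $M/2$ vertices, so its center has purity less than $\gamma$. Theorem 3(b) gives $H(\mathcal P)=H_g(\mathcal P)$.

Under the last hypothesis, this polytope has $r$ opposite pairs of vertices in the sparse case and $r$ nonzero vertices in the nonnegative case. These must be supplied by the $r$ columns of $H$. ∎

**Example (volume minimization fails).** Let $\mathcal P=\mathcal B_{1,+}$, $r=2M$ and $0<\gamma<1$. Choose $h_1,\dots,h_{M+1}$ as the vertices of a simplex $\mathcal T$ with the origin in its interior, and let $\ell$ be the barycentric coordinate associated with $h_1$. Place the other columns generically just beyond the facet $\{\ell=0\}$, so that all columns are vertices. Let $S_g$ list the vertices of $\mathcal P\cap\{x_1\le\gamma\}$, which contains $\mathcal R_\gamma$.

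All observations satisfy $\ell\le\gamma'$, where $\gamma'=\gamma+(1-\gamma)\ell(0)<1$. The polytope $\mathcal T\cap\{\ell\le\gamma'\}$ has $2M$ vertices and less volume than $\mathcal T$. If the extra columns are close enough to the facet, a slight dilation of this polytope contains the data and has less volume than $H_g(\mathcal P)$. So no purity level below one makes volume minimization correct for all mixing matrices.

## IV. Generalized PMF

**Theorem 3.** *Let $\mathcal P\subset\mathbb R^r$ and $\mathcal P'\subset\mathbb R^{r'}$ be full-dimensional polytopes with $r,r'\ge M\ge2$. Let $\lambda$ be admissible for both, and let $\mathcal R,\mathcal R'$ be their reference sets (2), with inflations $\rho,\rho'$. Assume one of the following.*

*(a) Both polytopes are centrally symmetric, and $\rho^2,\rho'^2\ge12(K+1)$, where $K=\max(r,r')-M$.*

*(b) Every face of $\mathcal P$ of dimension $d=\lfloor(M-1)/2\rfloor$ meets the interior of $\mathcal E_{\mathcal P}(\rho)$, and likewise for $\mathcal P'$ and $\rho'$.*

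*If $H,H'$ are in general position and a convex set $\mathcal C\subset\mathbb R^M$ satisfies*
$$
H(\mathcal R)\cup H'(\mathcal R')\ \subseteq\ \mathcal C\ \subseteq\ H(\mathcal P)\cap H'(\mathcal P'), \tag{4}
$$
*then $H(\mathcal P)=H'(\mathcal P')$.*

Taking $\mathcal C=\operatorname{conv}(Y)$ shows that scattered samples determine the same polytope that would be seen if every vertex were sampled. The proof uses the following lemma, proved in Appendix B.

**Lemma 1.** *Let $\mathcal D\subset\mathbb R^m$ be an origin-symmetric convex body with MVIE $\mathcal B_2$. Let $\mathcal L$ be an $n$-dimensional subspace and let $1\le t<n$. Then $\mathcal L$ has a $t$-dimensional subspace $\mathcal V$ such that*
$$
\|z\|_2^2\le\frac{tm}{(\sqrt n-\sqrt t)^2}\qquad\text{for all }z\in\mathcal V\cap\mathcal D .
$$

*Proof of Theorem 3.* Write $\mathcal Q=H(\mathcal P)$ and $\mathcal Q'=H'(\mathcal P')$. By (F) and the affine invariance of the MVIE, every facet $\mathcal F$ of either polytope has two properties:

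- $\mathcal F\cap\mathcal E_{\mathcal F}(\lambda)\subseteq\mathcal C$;
- each facet of $\mathcal F$ meets the relative interior of $\mathcal E_{\mathcal F}(\lambda)$.

**The first step:** *If facets $\mathcal F$ of $\mathcal Q$ and $\mathcal F'$ of $\mathcal Q'$ lie in a common hyperplane $\mathcal A$, then $\mathcal Q=\mathcal Q'$.*

We have
$$
\mathcal E_{\mathcal F}\cup\mathcal E_{\mathcal F'}\subseteq\mathcal C\cap\mathcal A\subseteq\mathcal F\cap\mathcal F'.
$$
Uniqueness of the MVIE gives $\mathcal E_{\mathcal F}=\mathcal E_{\mathcal F'}$. Let $\mathcal O$ be the relative interior of its $\lambda$-dilation. Then
$$
\mathcal F\cap\mathcal O=\mathcal C\cap\mathcal O=\mathcal F'\cap\mathcal O.
$$
Each facet of $\mathcal F$ has a relative interior point in $\mathcal O$. Near that point, $\mathcal F$ and $\mathcal F'$ coincide with the same half-space of $\mathcal A$, which therefore contains $\mathcal F'$. Hence $\mathcal F'\subseteq\mathcal F$, and by symmetry $\mathcal F=\mathcal F'$.

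Now let $\mathcal G$ be a facet of $\mathcal F$. It is a ridge of both $\mathcal Q$ and $\mathcal Q'$. Let $\mathcal F_1,\mathcal F_1'$ be their other facets through $\mathcal G$, and choose an affine map $\pi:\mathbb R^M\to\mathbb R^2$ whose zero set is the affine hull of $\mathcal G$.

The cone generated by $\pi(\mathcal Q)$ is a wedge, with boundary rays generated by $\pi(\mathcal F)$ and $\pi(\mathcal F_1)$. Since $\mathcal C$ contains relative interior points of both facets, $\pi(\mathcal C)$ generates the same wedge. The same reasoning applies to $\mathcal Q'$. The second boundary rays thus agree, so $\mathcal F_1$ and $\mathcal F_1'$ lie in a common hyperplane.

The facets of a polytope are connected through its ridges. Repeating the argument shows that $\mathcal Q$ and $\mathcal Q'$ have the same facets.

**The second step:** *Under (b), a common facet hyperplane exists.*

By (b) and (F), every proper face of $\mathcal Q$ or $\mathcal Q'$ of dimension at least $d$ is affinely spanned by its intersection with $\mathcal C$.

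Let $\mathcal A$ be any facet hyperplane of $\operatorname{conv}(\mathcal Q\cup\mathcal Q')$. Put $\mathcal F=\mathcal Q\cap\mathcal A$ and $\mathcal F'=\mathcal Q'\cap\mathcal A$. These two faces together span $\mathcal A$. With $\dim\emptyset=-1$, this gives
$$
\dim\mathcal F+\dim\mathcal F'+1\ge M-1 .
$$
One of them, say $\mathcal F$, has dimension at least $d$. It is spanned by $\mathcal C\cap\mathcal F\subseteq\mathcal F'$, so $\mathcal F'$ alone spans $\mathcal A$. Then $\mathcal F'$ is spanned by $\mathcal C\cap\mathcal F'\subseteq\mathcal F$, so $\mathcal F$ also spans $\mathcal A$. This settles case (b).

**The third step:** *Under (a), we may assume that both MVIEs are unit balls centered at the origin.*

Let $g,g'$ be the centers of $\mathcal P,\mathcal P'$. The sets $\mathcal R-g$ and $\mathcal R'-g'$ are origin-symmetric. Therefore (4) holds for the centered polytopes, with $\frac12(\mathcal C-\mathcal C)$ in place of $\mathcal C$.

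Once the centered case is proved, it gives $\mathcal Q'=\mathcal Q+w$ for some $w$. The set $\mathcal C$ touches every facet of both polytopes. Hence $w$ is orthogonal to every facet normal, and $w=0$.

Linear changes of latent coordinates can be absorbed into $H$ and $H'$, which gives the claimed normalization. If $\max(r,r')\le12(K+1)$, John's theorem gives $\mathcal R=\mathcal P$ and $\mathcal R'=\mathcal P'$, and (4) finishes the proof. Assume from now on that $\max(r,r')>12(K+1)$.

**The fourth step:** *Some boundary point of $\mathcal Q\cap\mathcal Q'$ has a short preimage in both models.*

Define
$$
\mathcal L=\{(x,x'):Hx=H'x'\},\qquad \mathcal K=\mathcal L\cap(\mathcal P\times\mathcal P'),\qquad T(x,x')=Hx .
$$
Then $T(\mathcal K)=\mathcal Q\cap\mathcal Q'$. The space $\mathcal L$ has dimension $n=r+r'-M$. The kernel $\mathcal N$ of $T$ on $\mathcal L$ has dimension $t-1$, where
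$$
t=r+r'-2M+1\le2K+1 .
$$
Since $n\ge\max(r,r')$, we have $n>6t$ and $r+r'\le2n$.

The MVIE of $\mathcal P\times\mathcal P'$ is the unit ball, because the contact points of the two factors together satisfy John's conditions. Lemma 1 gives a $t$-dimensional subspace $\mathcal V\subseteq\mathcal L$ such that
$$
\|z\|_2^2\le\frac{2t}{(1-6^{-1/2})^2}<6t<12(K+1)\qquad\text{for all } z\in\mathcal V\cap\mathcal K. \tag{5}
$$

We claim that $T(\mathcal V\cap\mathcal K)$ meets the boundary of $T(\mathcal K)$. Otherwise, by compactness, it lies in $\theta T(\mathcal K)$ for some $\theta\in(0,1)$. For $z$ in the relative boundary of $\mathcal V\cap\mathcal K$, we could then define
$$
\phi(z)=\arg\min\{\|w\|_2:\ w\in\mathcal N,\ z+w\in\theta\mathcal K\}.
$$
The feasible set is a nonempty polytope with fixed constraint normals and right-hand sides affine in $z$, so $\phi$ is continuous. It is odd because $\mathcal K=-\mathcal K$. It never vanishes, because $z\notin\theta\mathcal K$.

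Thus $\phi$ is a continuous odd map without zeros from a $(t-1)$-sphere to a $(t-1)$-dimensional space. This contradicts the Borsuk–Ulam theorem and proves the claim.

**The fifth step:** *At that point, the two polytopes share a facet hyperplane.*

Take $(x,x')\in\mathcal V\cap\mathcal K$ such that $y=Hx=H'x'$ lies on the boundary of $\mathcal Q\cap\mathcal Q'$. By (5), $\|x\|_2<\rho$. For small $\epsilon>0$, we have $x+\epsilon(\mathcal P-x)\subseteq\mathcal R$, and hence
$$
y+\epsilon(\mathcal Q-y)\subseteq\mathcal C\subseteq\mathcal Q'. \tag{6}
$$
The tangent cone of $\mathcal Q$ at $y$ is therefore contained in that of $\mathcal Q'$. Using $x'$ gives the reverse inclusion.

The common cone is not all of $\mathbb R^M$, so it has a facet. The corresponding hyperplane contains a facet of each polytope, and the first step applies. ∎

The symmetry restriction of [1, Theorem 6] now carries over.

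**Corollary 1.** *Let $S_g$ be $(\rho,\lambda)$-scattered, with (a) or (b) holding for $\mathcal P'=\mathcal P$. For almost every $H_g$ that maps all vertices of $\mathcal P$ to vertices of $H_g(\mathcal P)$, every solution of (1) is $H=H_gA$ with $A(\mathcal P)=\mathcal P$. If the linear symmetries of $\mathcal P$ are signed permutations, $H_g$ is thus identified up to order and sign.*

*Proof.* Let $V$ list the vertices of $\mathcal P$. By (F), their images under $H_g$ are distinct. Theorem 3 therefore gives $HV=H_gV\Pi$ for some $\Pi$.

Each row of $H_g$ then lies in the subspace of row vectors $h$ for which $hV\Pi$ belongs to the row space of $V$. There are finitely many such subspaces, and the rows of almost every $H_g$ avoid all the proper ones. Hence $V\Pi=AV$ for some $A$, so $A(\mathcal P)=\mathcal P$. Since $V$ has rank $r$, we get $H=H_gA$. ∎

The conclusion also degrades only linearly with noise. The proof is in Appendix C.

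**Corollary 2.** *Let $S_g$ be as in Corollary 1, and let $\mathcal H\ni H_g$ be a compact set of matrices in general position. There is a constant $c=c(\mathcal P,\mathcal R,\mathcal H,H_g)$ with the following property. Suppose that each column of $\tilde Y-Y$ has norm at most $\eta$, and that $H\in\mathcal H$ satisfies*
$$
H(\mathcal R)\subseteq\operatorname{conv}(\tilde Y)+\eta\mathcal B_2,\qquad \operatorname{conv}(\tilde Y)\subseteq H(\mathcal P)+\eta\mathcal B_2,
$$
*as $H_g$ does. Then the Hausdorff distance between $H(\mathcal P)$ and $H_g(\mathcal P)$ is at most $c\eta$.*

## V. Algorithm

Write $\mathcal Q=H_g(\mathcal P)$ and $\mathcal C=\operatorname{conv}(Y)$. Both may have exponentially many facets, so we cannot visit them all as the proof above does.

**Theorem 4.** *Let $\mathcal P$ be $\mathcal B_1$ or $\mathcal B_{1,+}$, let $M\ge3$, and let $Y$ be rational. Suppose that $\operatorname{conv}(S_g)\supseteq\mathcal R_\gamma$, where*
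$$
\gamma^2\ge\frac2M+\frac3{M^{3/2}} .
$$
*Given only $Y$ and $\delta$, a randomized algorithm returns the vertices of $\mathcal Q$ exactly, with probability at least $1-\delta$. Its running time is polynomial in the bit size of $Y$ and in $\log(1/\delta)$.*

Under the last hypothesis of Theorem 2, this recovers both $r$ and $H_g$.

For a set $W$ of vertices of $\mathcal Q$, call a facet of $\operatorname{conv}(W)$ *valid* if its half-space contains $\mathcal C$. To *pivot* about a ridge of a known facet of $\mathcal Q$ is to compute the adjacent facet hyperplane from $Y$, using the planar wedge in the first step of Theorem 3.

> **Algorithm 1: Underdetermined sparse PMF**
>
> *Subroutine* Complete$(\mathcal A)$. Draw $O(M^2\log(MN))$ independent pairs of uniform points in $\mathcal C\cap\mathcal A$. For each pair, shoot a ray from the first point through the second, and record the facet half-space through which it leaves $\mathcal C\cap\mathcal A$. Compute the MVIE of the intersection of these half-spaces. Return the simplex bounded by those tangent to it.
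>
> 1. Shoot a ray from the sample mean through a uniform point of $\mathcal C$. Let $\mathcal A$ be the hyperplane of its exit facet, and set $\mathcal F_0=$ Complete$(\mathcal A)$.
> 2. Pivot about a ridge in $\mathcal F_0$ and complete the adjacent facet. Let $W$ be the $M+1$ vertices found.
> 3. While a column of $Y$ lies outside $\operatorname{conv}(W)$, find a ridge between a valid and an invalid facet by bisection. Pivot from the valid facet about that ridge, complete, and add the new vertex to $W$.
> 4. Output $W$.

*Proof of Theorem 4.* Every facet hyperplane of $\mathcal Q$ is spanned by columns of $Y$, so the vertices of $\mathcal Q$ have polynomial bit size. Each vertex has positive barycentric weight in some boundary column, and each such column involves at most $M$ vertices. Thus $\mathcal Q$ has at most $MN$ vertices.

Membership tests and ray shooting are linear programs, and nearly uniform sampling takes polynomial time. We round random points to polynomially many bits. Each degenerate event below confines a random point to one of at most $2^{\mathrm{poly}}$ hyperplanes, so sufficiently fine rounding makes these events negligible.

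**The first step:** *Line 1 finds a facet hyperplane of $\mathcal Q$ with probability at least $9/13$.*

If $w$ is uniform on the probability simplex with $j$ vertices, then
$$
\mathbb E\|w\|_2^2=\frac2{j+1},\qquad \operatorname{Var}\|w\|_2^2=\frac{4(j-1)}{(j+1)^2(j+2)(j+3)} .
$$
For $j\in\{M-1,M\}$, these are at most $2/M$ and $4/M^3$. Cantelli's inequality gives $\Pr(\|w\|_2>\gamma)\le4/13$. Hence $\mathcal C$ covers at least $9/13$ of the volume of each facet and each ridge of $\mathcal Q$.

The pyramids from the sample mean over the sets $\mathcal C\cap\mathcal F$, for facets $\mathcal F$ of $\mathcal Q$, lie in $\mathcal C$. Their total volume is at least $\frac9{13}\operatorname{vol}\mathcal Q\ge\frac9{13}\operatorname{vol}\mathcal C$, as required.

**The second step:** *Given the hyperplane of a facet $\mathcal F$ of $\mathcal Q$, Complete returns $\mathcal F$ with probability at least $1-1/(100MN)$.*

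Let $\beta_i$ be a barycentric coordinate on $\mathcal F$. Given the first point $o$ of a pair, the same pyramid argument shows that the ray exits through $\{\beta_i=0\}$ with probability at least $\frac9{13}\beta_i(o)$.

The set $\mathcal C\cap\mathcal F$ contains the center of $\mathcal F$, where $\beta_i=1/M$. The centroid inequality gives $\mathbb E\beta_i(o)\ge1/M^2$. With the stated probability, all $M$ facet half-spaces of $\mathcal F$ are therefore recorded.

The intersection of all recorded half-spaces then lies between $\mathcal E_{\mathcal F}$ and $\mathcal F$, so its MVIE is $\mathcal E_{\mathcal F}$. All facets of $\mathcal F$ are tangent to this ellipsoid.

Conversely, $\mathcal C\cap\mathcal F$ coincides with $\mathcal F$ near every point of $\mathcal E_{\mathcal F}$, since $\gamma^2>1/(M-1)$. A recorded tangent hyperplane therefore supports $\mathcal F$. As it contains a facet of $\mathcal C\cap\mathcal F$, it defines a facet of $\mathcal F$.

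Tangency can be decided exactly. The squared dilation at which $\mathcal E_{\mathcal F}$ reaches a recorded hyperplane is a rational number of polynomial size. It is either $1$ or at least $1+2^{-\mathrm{poly}}$, so polynomially many bits of the MVIE suffice.

**The third step:** *Every valid facet of $\operatorname{conv}(W)$ is a facet of $\mathcal Q$.*

Such a facet contains $M$ vertices of $\mathcal Q$. Their average $y$ has a preimage of squared purity at most $1/M<\gamma^2$. As in (6), $y+\epsilon(\mathcal Q-y)\subseteq\mathcal C$ for small $\epsilon$.

The valid half-space therefore contains $\mathcal Q$, and its boundary cuts out a facet of $\mathcal Q$. That facet has exactly $M$ vertices, so the two facets coincide.

**The fourth step:** *Each pass through line 3 finds a new vertex in polynomial time.*

The facet $\mathcal F_0$ is valid. A column outside $\operatorname{conv}(W)$ yields an invalid facet by linear programming. Choose random points $z_0,z_1$ in these two facets, and fix an interior point $o$ of $\operatorname{conv}(W)$.

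Consider the rays from $o$ through $(1-s)z_0+sz_1$, for $0\le s\le1$. Outside a degenerate event, they miss all faces of codimension at least three and cross ridges only at isolated values of $s$. Their exit facets form a chain in which consecutive facets share a ridge. The crossing values are rationals of polynomial size, so they are at least $2^{-\mathrm{poly}}$ apart.

Bisect on $s$, keeping a valid exit facet at one end and an invalid one at the other. After polynomially many steps, these facets share a ridge $\mathcal G$. By the third step, $\mathcal G$ is a ridge of $\mathcal Q$.

The other facet of $\mathcal Q$ through $\mathcal G$ has a vertex outside $W$. Otherwise it would be the second facet of $\operatorname{conv}(W)$ through $\mathcal G$, and that facet would be valid. Pivoting and completing finds the new vertex.

**The fifth step:** *The output is correct.*

At termination, $\mathcal C\subseteq\operatorname{conv}(W)$. Each facet $\mathcal F$ of $\mathcal Q$ is then spanned by $\mathcal C\cap\mathcal F\subseteq\operatorname{conv}(W\cap\mathcal F)$, so all its vertices are in $W$.

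There are at most $MN$ calls to Complete. Allowing a further $1/100$ for sampling and rounding errors, one run succeeds with probability at least $9/13-2/100>2/3$. Abort any run that exceeds the polynomial time bound or meets an undefined operation. The majority output of $O(\log(1/\delta))$ independent runs is correct with probability at least $1-\delta$. ∎

## VI. Random Latent Vectors

The following examples show that the scattering conditions can hold with few samples.

**Proposition 2.** *Let the columns of $S_g$ be independent and identically distributed as in (i) or (ii). There is an absolute constant $c_0$ such that $\operatorname{conv}(S_g)\supseteq\mathcal R$ with probability at least $1-\delta$ whenever*
$$
N\ge c_0\,p^{-1}\bigl(r\log(1/p)+\log(1/\delta)\bigr).
$$

*(i) The columns are uniform sign vectors, $\mathcal R=\mathcal B_\infty\cap\rho\mathcal B_2$ with $\rho^2\ge8$, and $p=\frac14e^{-2\rho^2}$.*

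*(ii) Each column is uniform on a uniformly chosen $(s-1)$-face of $\mathcal B_1$, $\mathcal R=\mathcal R_\gamma$ with $\gamma^2=4/M$, and $p=\frac1{2r}\left(\frac m{8r}\right)^{s-1}$, where $m=\lfloor M/16\rfloor\ge2s$.*

*Proof.* By separation and the $\varepsilon$-net theorem, it suffices to show that a random column $X$ satisfies
$$
\Pr\Bigl(\langle a,X\rangle\ge\max_{v\in\mathcal R}\langle a,v\rangle\Bigr)\ge p\qquad\text{for every }a. \tag{7}
$$
By symmetry, assume $a_1\ge\dots\ge a_r\ge0$.

(i) If $a$ has at most $2\rho^2$ nonzero entries, positive signs on its support give (7). Otherwise, choose $\theta>0$ so that $x_i=\min(1,a_i/\theta)$ satisfies $\|x\|_2^2=2\rho^2$. This $x$ maximizes $\langle a,v\rangle-\frac\theta2\|v\|_2^2$ on the cube. Hence $\langle a,x-v\rangle\ge\theta\rho^2/2$ for all $v\in\mathcal R$.

Under the product law on signs with mean $x$, the variance of $\langle a,X\rangle$ is at most $2\theta^2\rho^2$. By Cantelli's inequality, the event in (7) has probability at least $\rho^2/(\rho^2+8)\ge1/2$ under that law. Its likelihood ratio against the uniform law has second moment $\prod_i(1+x_i^2)\le e^{2\rho^2}$. The Cauchy–Schwarz inequality gives (7).

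(ii) For $v\in\mathcal R$,
$$
\langle a,v\rangle\le a_m+\gamma\sqrt m\,(a_1-a_m)\le\tfrac12(a_1+a_m).
$$
The event in (7) thus holds if $X\ge0$, its support lies in $\{1,\dots,m\}$, and $X_1\ge1/2$. This has probability
$$
\binom{m-1}{s-1}\binom rs^{-1}2^{-s}\,2^{-(s-1)}\ge p. \qquad∎
$$

In case (i), $re^{O(r-M+1)}$ samples suffice for Theorem 1, which is linear in $r$ for a fixed sensor deficit. The exponential factor is inherent in the scattering condition: once $\rho^2\ge r-M+1$, the reference set meets $2^{r-M+1}$ disjoint faces, each of which must contain a sample.

In case (ii), polynomially many samples suffice for Theorem 4 when $s$ is fixed, and also when $r=O(M)$ and $s=O(\log M)$.

## VII. Conclusion

Full column rank is not essential to PMF. Inflating the reference ellipsoid compensates for missing sensors, and for the special polytopes the required level is determined up to the constants in Table I. In the sparse cases, almost the same level permits exact polynomial-time recovery.

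Several questions remain. We have not found the best constants, and at $r=M$ the condition of [1] is weaker than ours. The polynomial-time algorithm covers only the two sparse polytopes and assumes exact data. The constant in Corollary 2 is not explicit.

## Appendix A: Relevant Preliminaries

- **John's theorem** [15]. The MVIE of a convex body $\mathcal D\subset\mathbb R^m$ is unique. If $\mathcal B_2\subseteq\mathcal D$, it equals $\mathcal B_2$ exactly when there are unit vectors $u_j$ on the boundary of $\mathcal D$ and weights $c_j>0$ with $\sum c_ju_j=0$ and $\sum c_ju_ju_j^T=I$. If in addition $\mathcal D=-\mathcal D$, then $\mathcal D\subseteq\sqrt m\,\mathcal B_2$.
- **Restricted invertibility** [16]. If $\sum_{i=1}^qv_iv_i^T=I_n$ and $1\le t<n$, some $t$ of the $v_i$ are linearly independent and satisfy $\sum\langle v_i,z\rangle^2\ge(\sqrt n-\sqrt t)^2\|z\|_2^2/q$ on their span.
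- **Borsuk–Ulam theorem.** Every continuous odd map from the $j$-sphere to $\mathbb R^j$ has a zero.
- **Centroid inequality.** A nonnegative affine function on a $j$-dimensional convex body has mean at least $1/(j+1)$ times its maximum.
- **Sampling** [17]. The convex hull of a rational point set can be sampled within total variation distance $\eta$ of uniform, in time polynomial in the input size and $1/\eta$.
- **MVIE computation** [18]. The MVIE of a rational polytope given by inequalities can be approximated to $b$ bits in time polynomial in the input size and $b$.
- **The $\varepsilon$-net theorem** [19]. For $p\le1/2$, a sample of size $O(p^{-1}(r\log(1/p)+\log(1/\delta)))$ meets every half-space of $\mathbb R^r$ of probability at least $p$, with probability at least $1-\delta$.

## Appendix B: Proof of Lemma 1

Take $u_j,c_j$ from John's theorem, with $j=1,\dots,J$. Then $\sum c_j=m$, and $|\langle u_j,z\rangle|\le1$ on $\mathcal D$. Let $w_j$ be the orthogonal projection of $u_j$ onto $\mathcal L$, so that $\sum c_jw_jw_j^T$ is the identity on $\mathcal L$.

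For an integer $b\ge1$, put $q_j=\lceil bc_j\rceil$ and list $q_j$ copies of $\sqrt{c_j/q_j}\,w_j$. This is a decomposition of the identity into at most $bm+J$ vectors.

Apply restricted invertibility. The selected vectors are linearly independent, so they correspond to a set $\sigma$ of $t$ distinct indices. Since $c_j/q_j\le1/b$, every $z$ in their span $\mathcal V$ satisfies
$$
\sum_{j\in\sigma}\langle u_j,z\rangle^2=\sum_{j\in\sigma}\langle w_j,z\rangle^2\ge\frac{b(\sqrt n-\sqrt t)^2}{bm+J}\,\|z\|_2^2 .
$$
For $z\in\mathcal V\cap\mathcal D$, the left side is at most $t$. Let $b\to\infty$ along a subsequence on which $\sigma$ is constant. ∎

## Appendix C: Proof of Corollary 2

Put $\mathcal Q=H_g(\mathcal P)$ and $\epsilon=2\eta$. The hypotheses imply
$$
H(\mathcal R)\subseteq\mathcal Q+\epsilon\mathcal B_2,\qquad H_g(\mathcal R)\subseteq H(\mathcal P)+\epsilon\mathcal B_2. \tag{8}
$$
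The case $\epsilon=0$ follows from Theorem 3. If the corollary fails, there are $H_n\in\mathcal H$ and $\epsilon_n>0$ satisfying (8) such that the Hausdorff distance from $H_n(\mathcal P)$ to $\mathcal Q$, divided by $\epsilon_n$, tends to infinity.

The distances are bounded, so $\epsilon_n\to0$. Pass to a subsequence with $H_n\to H_*\in\mathcal H$. Theorem 3, applied with $\mathcal C=\mathcal Q\cap H_*(\mathcal P)$, gives $H_*(\mathcal P)=\mathcal Q$.

Pass to a further subsequence on which the same $(M-1)$-faces of $\mathcal P$ give the facets of $H_n(\mathcal P)$. By (F) for $H_*$, their images converge to facets of $\mathcal Q$. Every facet of $\mathcal Q$ arises in this way, because the boundaries converge.

Let $\mathcal F_n\to\mathcal F$ be such a sequence of facets. Write the hyperplane of $\mathcal F_n$ as the graph of an affine function $f_n$ over the hyperplane of $\mathcal F$, measured in the outward normal direction.

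For large $n$, the second inclusion in (8) gives $f_n\ge-2\epsilon_n$ on $\mathcal E_{\mathcal F}$. The first gives $f_n\le\epsilon_n$ on the projection of $\mathcal E_{\mathcal F_n}$, which eventually contains $\mathcal E_{\mathcal F}(1/2)$. Thus $|f_n|\le2\epsilon_n$ on a fixed ellipsoid, and the coefficients of $f_n$ are $O(\epsilon_n)$.

The facet inequalities of $H_n(\mathcal P)$ and $\mathcal Q$ therefore differ by $O(\epsilon_n)$. Each polytope lies in a $(1+O(\epsilon_n))$-dilation of the other about a fixed interior point. Their Hausdorff distance is $O(\epsilon_n)$, a contradiction. ∎
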